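# Concurrent Reinforcement Learning with Aggregated States and Bounded Memory: The Price of Having No Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

State aggregation promises learning costs that depend on the number $\Gamma$ of aggregated states and not on the number $S$ of states. Recent work on concurrent reinforcement learning pairs this promise with low space complexity by storing only one pseudo-episode of data. We determine what survives in the infinite-horizon setting when the total memory, $B$ bits, is smaller than the value table. We consider deterministic environments with exact aggregation and reward averaging time $\tau$, in which the agents only have to find a rewarding self-loop. Over a wide range of parameters with $B\le\Gamma^{1-\delta}$, the minimax regret is
$$S^{\Theta(\log\tau\,\cdot\,\log\Gamma/\log B)}.$$
When $S$ is unrestricted it is $2^{\Theta(\tau)}$, as for uniformly random play. If the agents could restart, $\Gamma^{O(\log\tau)}$ would suffice for every $S$. The separation persists in tabular environments, where memory polynomial in $\tau$ gives regret $S^{\Theta(\log S)}$ even for polylogarithmic $\tau$.

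## 1 Introduction

An exploring agent has to remember what it has already tried. In a large environment this record can be the scarce resource, and both state aggregation and short replay buffers are ways of shrinking it.

Chen et al. (2025) combine the two for $N$ agents that share their data. For infinite-horizon environments with exact aggregation, they state regret $\widetilde O(\tau^{3/2}\Gamma\sqrt{TN})$ when all data are stored, and $\widetilde O(\tau^{3/2}\Gamma T\sqrt N)$ when only the last pseudo-episode is stored. These bounds are free of $S$, and they mirror the finite-horizon bounds with $\tau$ in place of the horizon. The space that is counted, the buffer, does not grow with $\Gamma$.

Their algorithms use two further resources. They keep tables of $\Gamma$ values. Their pseudocode also returns the agents to their initial states in every pseudo-episode, an operation that the infinite-horizon model does not provide. We ask whether any algorithm can do without both.

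**Our Contributions.** In the environments we study, either resource alone gives regret independent of $S$. Without both, the dependence on $S$ returns, and we identify it. Put
$$\theta=\frac{\log\tau\cdot\log(\Gamma/B)}{\log B}.$$
In the range given in Theorem 5, the minimax regret lies between $S^{c\theta}$ and $S^{C(1+\theta)}$. The lower bound holds for every randomized algorithm, with unlimited computation and with communication after every step. It uses two actions, no noise and no aggregation error. The upper bound comes from a new algorithm that simulates restarts in small memory.

There are three consequences.

- For $B=\sqrt\Gamma$, the regret is $S^{\Theta(\log\tau)}$, however much smaller $\Gamma$ is than $S$.
- When $S$ is unrestricted, restarts make the difference between quasi-polynomial and exponential regret. Pseudo-episodes therefore cannot replace episodes when memory is small.
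- In tabular environments with polylogarithmic $\tau$ and $B$, the regret is $S^{\Theta(\log S)}$, against $S^{O(\log\log S)}$ with restarts.

**Related Work.** Regret bounds for aggregated states are due to Dong et al. (2019), and the reward averaging time to Dong et al. (2022). Their algorithms store full value tables. With such a table, deterministic search without restarts takes polynomial time (Korf, 1990; Koenig and Simmons, 1993).

The closest results concern directed $s$–$t$ connectivity. Savitch (1970) solves it in small space by recursive doubling. Barnes et al. (1998) extend this to a time–space tradeoff; see Jeffery and Pass (2025) for a recent account. Edmonds et al. (1999) prove that node-named jumping automata with space $B\le S^{1-\delta}$ need time $2^{\Omega(\log^2(S/B))}$ on $S$-vertex graphs. All these models allow a return to the source. A target at distance $\tau$ can then be found in time $S^{O(\log\tau)}$, which caps any lower bound proved in them. Our lower bound exceeds this cap.

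We borrow several ideas. Cutting a run into blocks and taking a union bound over memory states is the method of Borodin and Cook (1982). The use of nested progress measures, which accounts for our factor $\log\tau$, follows Edmonds et al. (1999). Our algorithm uses the recursion of Savitch and of Barnes et al., homing in place of resets (Rivest and Schapire, 1993), and nested random landmarks (Thorup and Zwick, 2005). What is new is the factor $\log S/\log B$ in the exponent, in both directions, and the fact that aggregation cannot remove it.

Section 2 sets up the model. Section 3 gives the hard environment and the lower bound. Section 4 gives the algorithm and the resulting tradeoff. Appendix A compares the bounds, Appendix B contains the pseudocode, and Appendices C–E contain the proofs.

## 2 Infinite-Horizon Concurrent Learning

There are $N$ agents, each moving in its own copy of an unknown weakly communicating MDP $M$. The state space $\mathcal S$ has at most $S$ elements, and $\mathcal A=\{0,1\}$. The agents are never restarted. Logarithms are to base 2, and we assume $2\le\tau\le S$ and $\Gamma\le2S$.

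**Definition 1.** $M$ is a *$\tau$-search environment* if its transitions and rewards are deterministic, its rewards lie in $\{0,1\}$, every rewarded state-action pair is a self-loop, and from every state a reward can be collected after at most $\tau$ unrewarded steps.

Let $d(s)$ be the least number of unrewarded steps before a reward, starting from $s$. Define $d(s,a)$ in the same way with first action $a$. The optimal average reward is $\lambda_*=1$. A shortest-path policy loses at most $\tau$ against $\lambda_*$ over any number of steps, so its reward averaging time is at most $\tau$.

**Space Complexity.** We charge for everything that is carried from one step to the next.

**Definition 2.** A *$B$-bit algorithm* keeps a shared memory $z_t\in\{0,1\}^B$. The $N$ actions at time $t$ are an arbitrary function of $t$, $z_t$, the $N$ current states and a random seed. The next memory $z_{t+1}$ is an arbitrary function of these, the $N$ rewards and the $N$ next states.

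A buffer holding $L$ steps of every agent takes $O(NL\log S)$ bits. The clock and the seed are free, which only strengthens the lower bound. Our algorithm stores all the randomness it reuses.

**Regret.** We use the average-reward regret
$$\mathrm{Regret}(M,T,N)=\mathbb E\sum_{p=1}^N\sum_{t=0}^{T-1}\bigl(\lambda_*-r(s_t^p,a_t^p)\bigr).$$

### 2.1 Aggregated-state Representations

The algorithm knows a map $\phi:\mathcal S\times\mathcal A\to[\Gamma]$, whose fibers we call cells. It is a *$0$-error aggregation* if the optimal discounted value $Q_*^\eta$ is constant on each cell. In a search environment,
$$Q_*^\eta(s,a)=\eta^{d(s,a)}/(1-\eta).$$
For every $\eta\in(0,1)$, the condition therefore says that $d(s,a)$ is constant on cells.

We study the minimax regret
$$\mathcal R=\max_{\mathcal S,\phi}\ \inf_{B\text{-bit algorithms}}\ \sup_{M,T}\ \mathrm{Regret}(M,T,N).$$
The supremum is over $\tau$-search environments, with any initial states, for which $\phi$ has error $0$. The quantity $\mathcal R$ is nondecreasing in $S$ and $\Gamma$, and $\Gamma=2S$ is the tabular case.

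## 3 Hard Environment and Regret Lower Bound

The environment is a tower of $k$ independent random mazes below a hall. Besides $k$, it has a parameter $G\ge1$ and sizes $D,w,m$ that are fixed in Appendix C. All random choices are made once, so the resulting MDP is deterministic.

**A Maze.** A maze has layers $0,\dots,D$, and each node has an unobserved *grade* in $\{0,\dots,G\}$. Layer $0$ consists of $m$ *entries*, all of grade $G$. Every other layer has $(G+1)w$ nodes, split uniformly at random into $w$ nodes of each grade.

Each node before the last layer has an independent uniform *key* in $\{0,1\}$. Let $\kappa(h)$ be the largest $g\le G-1$ such that $2^g$ divides $h$. From a node of grade $g$ in layer $h<D$, action $a$ leads to an independent uniform node of layer $h+1$ among those of grade
$$\begin{cases}g&\text{if $a$ is the key},\\ \min\{g,\kappa(h)\}&\text{otherwise}.\end{cases}$$

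Last-layer nodes of grade $G$ are *exits*, and the other last-layer nodes are *dead ends*. From an entry, only the *key path*, which always takes the key, reaches an exit. Every last-layer node $v$ also has an independent uniform label $\mathrm{drop}(v)\in[m]$.

**The Tower.** A state on floor $i\in[k]$ consists of a node of maze $i$ and a stack $(x_k,\dots,x_i)\in[m]^{k-i+1}$. Moves inside a maze leave the stack unchanged. In the last layer, both actions have the same effect:

- From an exit, the agent pops $x_i$ and goes up to entry $x_{i+1}$ of floor $i+1$. If $i=k$, it goes to the root of the hall.
- From a dead end $v$, it pushes $x_{i-1}=\mathrm{drop}(v)$ and falls to entry $x_{i-1}$ of floor $i-1$. If $i=1$, it returns to entry $x_1$.

The hall is a complete binary tree with $m$ leaves, and all agents start at its root. From leaf $x$, both actions lead to entry $x$ of floor $k$, with stack $(x)$. This reward-free MDP is the *empty tower*. The hard environment is obtained by choosing a uniform leaf and making action $1$ there a rewarded self-loop.

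The aggregation $\phi$ forgets the stack and keeps the floor, the node and the action. It does not depend on the random choices.

Each failed attempt on a floor drops the agent at an entry of the floor below, and the stack forces it to solve the maze from that very entry. There are more entries than the memory can hold solutions for. The costs of the floors therefore multiply, while their numbers of cells only add.

### 3.1 Worst-case Regret Lower Bound

**Theorem 3.** *Let $B\ge N\tau$ and $\Gamma\ge B\tau^{20}$. Let $k,G\ge1$ be integers with $12k2^G\log\Gamma\le\tau$. There are a state space of size at most $\Gamma(80B)^k$ and a map $\phi$ with at most $\Gamma$ cells with the following property. For every $B$-bit algorithm, some $\tau$-search environment for which $\phi$ has error $0$ satisfies*
$$\mathrm{Regret}(M,T,N)\ge\frac{NT}4\qquad\text{for all }T\le(\Gamma/B)^{kG/8}.$$

The proof is in Appendix C.

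## 4 Infinite-Horizon Algorithm and Regret Bound

If an agent could return to a fixed state at will, it could find a reward by recursive doubling over cells. We call this procedure a *sweep* (Algorithm 1). Algorithm 2 supplies the returns.

It draws nested random sets of landmarks $\mathcal S=\mathcal L_0\supseteq\mathcal L_1\supseteq\dots\supseteq\mathcal L_k$, each smaller than the last by a factor of about $b$. A procedure $\mathrm{Home}_i$ takes the agent from any state into $\mathcal L_i$. It runs a sweep from a landmark of $\mathcal L_{i-1}$ and calls $\mathrm{Home}_{i-1}$ after every attempt. If this ends at a landmark visited before, the agent replays its route from there and is back where the attempt began. Otherwise it has found a new landmark, and it starts a new sweep there.

After about $b$ landmarks, one of them lies in $\mathcal L_i$. The set $\mathcal L_k$ is likely to be empty, so $\mathrm{Home}_k$ is likely to end by finding a reward.

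### 4.1 Worst-case Regret Bound

**Theorem 4.** *Let $2\le b\le\Gamma$ be an integer, $k=\lceil\log(4S)/\log b\rceil$ and $n=\lceil\log(\tau+1)\rceil$. Algorithm 2 uses $O\bigl(N+b(\tau+\log S)\log^2S\bigr)$ bits. In every $\tau$-search environment with a $0$-error aggregation, and for every $T$,*
$$\mathrm{Regret}(M,T,N)\le4N^2\tau\Bigl[C\,b^2\,\Gamma\,(\log S)^2\,(4\Gamma/b)^n\Bigr]^k,$$
*where $C$ is a universal constant.*

The proof is in Appendix D. Appendix E combines the two theorems into the following.

**Theorem 5 (Space–Regret Tradeoff).** *Let $\tau$ exceed a universal constant, and let $\max\{N\tau,\tau^2\}\le B\le\Gamma/\tau^{20}$. Fix $\delta>0$.*

*(a) If $\Gamma^2\le S$ and $\log^3S\le\tau$, then $S^{c\theta}\le\mathcal R\le S^{C(1+\theta)}$ for universal $c,C>0$. If also $B\le\Gamma^{1-\delta}$, then*
$$\log\mathcal R=\Theta_\delta\!\left(\frac{\log\tau\,\log\Gamma\,\log S}{\log B}\right).$$

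*(b) If $S\ge2^\tau$, $\tau\ge24\log\Gamma$ and $B\le\Gamma^{1-\delta}$, then $\log\mathcal R=\Theta_\delta(\tau)$.*

*(c) In the tabular case, if $\log^3S\le\tau$ and $B\le S^{1/25}$, then $\log\mathcal R=\Theta(\log\tau\log^2S/\log B)$. In particular, $\mathcal R=S^{\Theta(\log S)}$ when $B$ is polynomial in $\tau$.*

**Comparison with restarts and with a full table.** With restarts, one sweep per agent suffices. By Lemma 9, this gives regret $N^2\Gamma^{O(\log\tau)}$ for every $S$.

With $O(\Gamma\log\tau+N)$ bits, the update of Korf (1990) works without restarts. Start from $\hat d=0$ on cells and let the agents act greedily until they are rewarded. After an unrewarded step, raise $\hat d(\phi(s,a))$ to at least $1+\min_{a'}\hat d(\phi(s',a'))$. Since $\hat d\le d\le\tau+1$ is preserved, the table changes $O(\Gamma\tau)$ times. Between changes, the estimate at each searching agent falls at every step. The regret is therefore $O(N\Gamma\tau^2)$.

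**Comparison with the bounds of Chen et al. (2025).** Our results do not contradict theirs, since their algorithms store a table. They limit how far the space reduction can be taken. With $B\le\Gamma^{1-\delta}$ and no restarts, Theorem 3 excludes every general bound of the form $\mathrm{poly}(S,\Gamma,\tau,N)\,T^{1-\alpha}$ with $\alpha>0$. If memory comes only from a buffer, so that $B=N\,\mathrm{poly}(\tau)$, then adding agents divides the exponent in Theorem 5(a) only by $\log(N\tau)$.

We do not determine the constants in the exponent, or the behavior for $\Gamma/\tau^{20}<B<\Gamma\log\tau$. The lower bound applies to every class containing the search environments. The upper bound is proved only for search environments.

## Appendix A. Comparison Table: Earlier Bounds and Ours

| Source | Setting | Restarts | Memory | Regret or time |
|---|---|---|---|---|
| Chen et al. (2025), as stated | aggregated | in pseudocode | table and all data | $\widetilde O(\tau^{3/2}\Gamma\sqrt{TN})$ |
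| Chen et al. (2025), as stated | aggregated | in pseudocode | table and buffer | $\widetilde O(\tau^{3/2}\Gamma T\sqrt N)$ |
| Korf (1990), adapted | aggregated search | no | table | $O(N\Gamma\tau^2)$ |
| Savitch (1970), adapted | aggregated search | yes | $B$ | $N^2\Gamma^{O(\log\tau)}$ |
| Edmonds et al. (1999) | graphs, $\tau$ unrestricted | yes | $B\le S^{1-\delta}$ | $2^{\Omega(\log^2(S/B))}$ |
| Theorem 5(a) | aggregated search | no | $B\le\Gamma^{1-\delta}$ | $S^{\Theta(\log\tau\log\Gamma/\log B)}$ |
| Theorem 5(b) | same, $S$ unrestricted | no | $B\le\Gamma^{1-\delta}$ | $2^{\Theta(\tau)}$ |
| Theorem 5(c) | tabular search | no | $\mathrm{poly}(\tau)$ | $S^{\Theta(\log S)}$ |

## Appendix B. Algorithms

A *word* is a sequence of actions. To *probe* a word from $s$ is to play it from $s$ and note the cell of its last state-action pair, which we call the cell of the word. Partition $[\Gamma]$ into $\lceil\Gamma/b\rceil$ groups of size at most $b$.

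**Algorithm 1: Sweep from $s$**

Call $\mathrm{Extend}_n(\{\text{empty word}\},I)$ for every group $I$, where:

- $\mathrm{Extend}_0(X,I)$ probes $x0$ and $x1$ from $s$ for every $x\in X$. For each cell in $I$, it returns the first probed word with that cell, if there is one.
- For $j\ge1$, $\mathrm{Extend}_j(X,I)$ computes $\mathrm{Extend}_{j-1}(\mathrm{Extend}_{j-1}(X,I'),I)$ for every group $I'$. For each cell in $I$, it keeps and returns the first resulting word with that cell, if there is one.

**Algorithm 2: Search without Restarts**

Let $R=\lceil\log(4kS)\rceil$, and let $J$ be the power of two in $[2bR,4bR)$. The agents are served one at a time, and waiting agents play action $0$. When the served agent is rewarded, all procedures stop and it repeats its last action forever. Until then it repeats the following *attempt*.

1. Independently for $i\in[k]$ and $j\in[R]$, draw $f_{i,j}:\mathcal S\to\{0,\dots,J/2-1\}$ from a pairwise independent family with uniform values.
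2. Put $\mathcal L_0=\mathcal S$ and $\mathcal L_i=\{s\in\mathcal L_{i-1}:f_{i,j}(s)=0\text{ for some }j\}$.
3. Run $\mathrm{Home}_k$.

$\mathrm{Home}_0$ does nothing. For $i\ge1$, $\mathrm{Home}_i$ does the following.

1. Run $\mathrm{Home}_{i-1}$. Call the state reached $s_1$, and set $j=1$.
2. If $s_j\in\mathcal L_i$, return. Otherwise, if $j=J$, abort the attempt.
3. Start a sweep from $s_j$. After each probe $x$, run $\mathrm{Home}_{i-1}$, and let $s'$ be the state reached.
   - If $s'=s_l$ with $l\le j$, then for $l'=l,\dots,j-1$ play $x_{l'}$ and run $\mathrm{Home}_{i-1}$. Continue the sweep.
   - Otherwise abandon the sweep, set $x_j=x$ and $s_{j+1}=s'$, increase $j$, and go to line 2.

## Appendix C. Proofs for the Lower Bound

Let $u=20B$, and let $m$ be the power of two in $[2u,4u)$. Put
$$D=2^{G-1}\lceil7\log\Gamma\rceil,\qquad\sigma=\Bigl\lfloor\tfrac14\log\frac{\Gamma}{B\tau^7}\Bigr\rfloor,\qquad\rho=2^{\sigma-2},$$
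$$q=uD^24^\sigma,\qquad w=q^2/B,\qquad T_0=\rho^{kG}.$$

The hypotheses of Theorem 3 give $\tau\ge24$ and $3k(D+1)\le\tau$. Since $\log(\Gamma/B)\ge20\log\tau\ge80$,
$$\sigma-2\ge\tfrac{13}{80}\log(\Gamma/B)-3\ge\tfrac18\log(\Gamma/B).$$
Hence $\rho\ge2$ and $T_0\ge(\Gamma/B)^{kG/8}$. Also $m\le q\le w$, and $\tau^2w=400\tau^2BD^416^\sigma\le\Gamma$. The number of cells is at most
$$2\bigl(2m+km+kD(G+1)w\bigr)\le\tau^2w\le\Gamma.$$
The number of states is at most $\Gamma m^k\le\Gamma(80B)^k$. Both $|\mathcal S|$ and $T_0$ are at most $2^\tau$.

Fix the seed of the algorithm and run it for $T_0$ steps in the empty tower. Split each step into $N$ *moves*, one per agent, in a fixed order. A *stretch* is a sequence of consecutive moves that begins at the start of a step. Its *length* is the number of steps it meets. For a stretch and a floor $i$, we use the following terms.

- A node of maze $i$ is *seen* if it is occupied at the start of the stretch or is entered during it, with any stack.
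- The *roots* are the nodes occupied at the start and the entries seen.
- A traversed maze edge $(v,a)$ is a *tree edge* if its endpoint was unseen at its first traversal. Otherwise it is a *collision*. The tree edges form a forest on the seen nodes, with the above roots.
- $n_g$ is the number of seen nodes of grade at least $g$.
- The stretch is *light* if it sees at most $u+1$ entries.

Grades never increase along edges, and only the key preserves grade $G$. Each tree therefore contains at most one exit. A light stretch has at most $u+1+N\le2u$ roots, so it sees at most $2u$ exits.

Let $\mathcal E$ be the event that the following hold for all stretches and all floors $i$.

- **(E1)** If $g\le G-1$ and $n_g\le q$, then at most $8B$ collisions end at nodes of grade at least $g$.
- **(E2)** If $i\ge2$ and at most $u$ entries of floor $i-1$ are seen, then agents leave at most $m+5B$ distinct dead ends of floor $i$.
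- **(E3)** If the stretch is light, $g\le G-2$ and $n_g\le q$, then $n_{g+1}\le q/\rho$.
- **(E4)** If the stretch is light and $n_{G-1}\le q$, then fewer than $u/2$ entries have a key path consisting entirely of tree edges.

### C.1 Proof of the Main Lower Bound: Theorem 3

Lemma 6 shows that the environment is admissible, and Lemma 7 shows that $\mathbb P(\mathcal E)\ge3/4$. Assume $\mathcal E$. We prove by induction on $i\in[k]$ that
$$\text{every stretch of length at most }\rho^{Gi}\text{ sees at most }u\text{ entries of floor }i.\tag{1}$$

*Step 1: a light stretch of length at most $\rho^{G(i-1)}$ has $n_0\le q/\rho$.*

For $i=1$ we have $n_0\le2N\le q/\rho$. For $i\ge2$, suppose the claim fails, and cut the stretch at the first move after which $n_0>q/\rho$. Then $n_0\le q$. Every leaf of the forest is of one of four kinds.

- It is still occupied. There are at most $N$ of these.
- It lies before the last layer and has been left, so it is the tail of a collision. By (E1), there are at most $8B$.
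- It is a dead end that has been left. By (1) for floor $i-1$ and (E2), there are at most $m+5B$.
- It is an exit. There are at most $2u$.

So there are at most $7u$ leaves. Hence $n_0\le7u(D+1)\le uD^2\le q/\rho$, a contradiction.

*Step 2: a light stretch of length at most $\rho^{Gi}$ has $n_{G-1}\le q$.*

Suppose that all light stretches of length at most $L$ have $n_g\le q/\rho$. A light stretch of length at most $\rho L$ splits into at most $\rho$ of these, so it has $n_g\le q$. If $g\le G-2$, then (E3) shows that it also has $n_{g+1}\le q/\rho$. Start from Step 1 and apply this for $g=0,\dots,G-1$.

*Step 3: proof of (1).*

Suppose (1) fails, and cut the stretch when it has seen exactly $u+1$ entries. It is then light, so $n_{G-1}\le q$.

An agent standing at entry $x$ has stack symbol $x_i=x$. Until it rises above floor $i$, each of its passes through maze $i$ begins at $x$. To rise, it must traverse the key path of $x$. So either this path is traversed during the stretch, or the agent still has $x_i=x$ at the end. Each agent accounts for at most one entry of the second kind. At least $u+1-N$ entries therefore have their key paths traversed.

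If such a path contains a collision, its first collision has its tail in the tree rooted at that entry. These first collisions are thus distinct, and they end at nodes of grade $G$. By (E1) with $g=G-1$, there are at most $8B$ of them. So at least $u+1-N-8B\ge u/2$ key paths consist of tree edges. This contradicts (E4) and proves (1).

*Conclusion.* Apply (1) with $i=k$ to the whole run. The agents act at no more than $u\le m/2$ distinct leaves of the hall. The rewarded leaf is uniform and independent of the empty tower, and the runs with and without it agree until an agent acts there. With probability at least $\frac34\cdot\frac12\ge\frac14$, no reward is collected in $T_0$ steps.

This holds for every seed. By averaging, some fixed environment yields no reward in $T_0$ steps with probability at least $1/4$ over the seed. In it, the regret is at least $NT/4$ for all $T\le T_0$. ∎

### C.2 Lemmas for the Tower

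**Lemma 6 (Admissibility).** *After a change to transitions at unreachable states only, the tower with a rewarded leaf is a weakly communicating $\tau$-search environment, and $\phi$ has error $0$.*

*Proof.* Let $\mathcal C$ be the set of states reachable from the root of the hall. Every state can reach the root, by moving to an entry and then following key paths. So $\mathcal C$ is closed and communicating. It contains an entry state on every floor, because a non-key action at an entry leads eventually to a dead end.

Whenever a move from a last-layer state outside $\mathcal C$ ends outside $\mathcal C$, redirect it to an entry state in $\mathcal C$ on the same floor as its old endpoint. Every trajectory now enters $\mathcal C$ within $D+1$ steps. The MDP is thus weakly communicating, and no run from the root is affected.

From an entry state of floor $i$, rising one floor takes at least $D+1$ steps, and the key path achieves this. The rise ends at an entry state, or at the root. By downward induction, every entry state of floor $i$ has
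$$d=(k-i+1)(D+1)+\log m,$$
whatever its stack. From any maze state, the time and floor of the next arrival at an entry or at the root depend only on the floor, the node and the actions. So $d(s,a)$ does not depend on the stack, and $\phi$ has error $0$.

Finally, every state can reach an entry or the root within $D+1$ steps, and $\log m\le D$. Hence $d(s)\le(k+2)(D+1)\le\tau$. ∎

The rest of this appendix concerns the empty tower without this redirection.

**Lemma 7 (Concentration).** $\mathbb P(\mathcal E)\ge3/4$.

A *configuration* consists of a time before $T_0$, a memory value and the states of all agents. There are at most $T_02^B|\mathcal S|^N\le2^{3B}$ configurations. We analyze the run from each fixed configuration, chosen independently of the tower, and take a union bound. For (E3) and (E4) we need a change of measure, which we set up first.

Fix a configuration, a floor $i$ and a grade $g\le G-1$. Let $U$ be the set of nodes of maze $i$ with grade at least $g$. An edge is *inner* if it ends in $U$, in which case it also begins in $U$. A key is *hidden* if it belongs to a node of $U$ in a layer with $\kappa(h)=g$. Condition on:

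- the other mazes and all drop labels;
- the set $U$, the grades outside $U$, and the grades of the nodes occupied in the configuration;
- all keys that are not hidden;
- the endpoints of all edges that are not inner.

The first three items determine which edges are inner. A node of $U$ has two inner edges if $\kappa(h)\ge g$, and only its key edge is inner if $\kappa(h)<g$. These items also determine the law of the fourth. So the vector $c$ of hidden keys remains uniform, and the remaining grades form a uniform partition independent of $c$.

For a set $F$ of last-layer nodes of maze $i$, the *$F$-run* starts from the configuration and treats such a node as an exit exactly when it lies in $F$. It stops at time $T_0$, or as soon as it has seen $q+1$ nodes of $U$. Its *record* $\xi$ lists the endpoints of the inner edges in order of first traversal. Given the conditioning, $\xi$ determines the $F$-run.

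**Lemma 8 (Change of Measure).** *Let $A$ be a set of pairs $(\xi,c)$. Suppose that for every fixed $\xi$, a uniform $c$ has $(\xi,c)\in A$ with probability at most $\beta$. Then the actual pair lies in $A$ with probability at most $2^{5B}\beta$.*

*Proof.* Put $\nu=G+1-g\ge2$. Fix $c$ and a record $\xi$ with $y$ tree edges and $z$ collisions. The stopping rule gives $y\le q$ and $y+z\le2q$.

The grades of the roots and the keys dictate the grades that the $y$ endpoints of tree edges must have. Reveal these grades one at a time. Each is as required with probability at most $w/(\nu w-q)$. Given all grades, the $y+z$ edges have their recorded endpoints with probability at most $w^{-y-z}$. Hence
$$\mathbb P(\xi\mid c)\le(\nu w)^{-y-z}\,\nu^z\Bigl(1-\frac q{\nu w}\Bigr)^{-y}\le(\nu w)^{-y-z}\,\nu^z\,e^{q^2/w}.$$

Consider a reference model in which each inner edge ends at an independent uniform node of $U$ in the next layer. There, $\xi$ has probability $(\nu w)^{-y-z}$, and each first traversal is a collision with conditional probability at most $q/(\nu w)$. Therefore
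$$\sum_\xi(\nu w)^{-y-z}\nu^z\le(1+q/w)^{2q}\le e^{2q^2/w}.$$
Summing over $A$ gives $\mathbb P(A)\le\beta e^{3q^2/w}=\beta e^{3B}\le2^{5B}\beta$. ∎

*Proof of Lemma 7.* Fix a configuration, a floor and a grade. We show that each of (E1)–(E4) fails for some stretch starting from this configuration with probability at most $2^{-5B}$. This suffices, since $4\tau^22^{3B}2^{-5B}\le1/4$.

*(E1).* Condition on everything except the edge endpoints of maze $i$. While $n_g\le q$, at most $2q$ distinct edges ending in grade at least $g$ are traversed. At its first traversal, each is a collision with conditional probability at most $q/w$. The number $Z$ of such collisions satisfies
$$\mathbb E\,2^Z\le(1+q/w)^{2q}\le e^{2B}\le2^{3B}.$$
So $\mathbb P(Z\ge8B)\le2^{-5B}$.

*(E2).* Condition on everything except the drop labels of maze $i$. A label is first used when its dead end is first left. Fix a set of $u$ entries. The probability that $m+5B$ distinct dead ends are left, and that the first $m+5B$ all drop into this set, is at most $(u/m)^{m+5B}\le2^{-m-5B}$. There are at most $2^m$ such sets.

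*Reduction for (E3) and (E4).* A light stretch with $n_g\le q$ is an initial part of the $F$-run, where $F$ is the set of exits it sees. Since $|F|\le2u$, there are at most $\Gamma^{2u}$ choices of $F$.

Fix $F$ and a record $\xi$. Take the longest light initial stretch of the $F$-run with $n_g\le q$, and consider its forest restricted to $U$. This forest is determined by $\xi$. It has at most $q$ nodes and at most $2u$ roots. Call a path in it *faithful* if it takes the key in every layer with $\kappa(h)=g$.

Below we show that failure implies an event of probability at most $\Gamma^{-3u}$ under uniform hidden keys. By Lemma 8, the failure probability is then at most $\Gamma^{2u}2^{5B}\Gamma^{-3u}\le2^{-5B}$.

*(E3).* Here $g\le G-2$. Every seen node of grade above $g$ has a faithful path from its root, so it suffices to count nodes with this property.

Put $L=\sigma2^{g+1}\le D$. Any $L$ consecutive layers include exactly $\sigma$ with $\kappa=g$ and exactly $\sigma$ with $\kappa>g$. Faithful paths can branch only in the latter. So at most $2^\sigma$ faithful paths of any given length up to $L$ start at a node. In particular, nodes of depth less than $L$ in the forest contribute at most $2uD2^\sigma$ to the count.

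The other nodes contribute at most $\sum_vY_v$, where $Y_v\in[0,2^\sigma]$ is the number of faithful paths of length $L$ starting at $v$. Each node ends at most one path of length $L$, and that path is faithful with probability $2^{-\sigma}$. Thus $\sum_v\mathbb EY_v\le q2^{-\sigma}$.

Within one layer the $Y_v$ are independent, because they depend on keys in disjoint subtrees. Convexity gives $\mathbb E\exp(Y_v/2^\sigma)\le\exp(2\mathbb EY_v/2^\sigma)$. By Markov's inequality, the sum over one layer exceeds twice its mean by $4u2^\sigma\log\Gamma$ with probability at most $\Gamma^{-4u}$. There are at most $D\le\Gamma$ relevant layers. So, except with probability $\Gamma^{-3u}$, the count is at most
$$2q2^{-\sigma}+uD2^\sigma(2+4\log\Gamma)\le2q2^{-\sigma}+uD^22^\sigma=3q2^{-\sigma}\le q/\rho.$$

*(E4).* Here $g=G-1$. A path from layer $0$ to layer $D$ meets $\lceil7\log\Gamma\rceil$ hidden keys. For each tree rooted at an entry, consider the event that it contains a faithful path from its root to layer $D$. These events are independent, and their probabilities sum to at most $q\Gamma^{-7}\le\Gamma^{-6}$. Failure of (E4) requires $u/2$ of them to occur, which has probability at most $(\Gamma^{-6})^{u/2}=\Gamma^{-3u}$. ∎

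## Appendix D. Proofs for the Upper Bound

### D.1 Proof of the Main Upper Bound: Theorem 4

*The returns are exact.* Fix the hash functions. The procedure $\mathrm{Home}_{i-1}$ keeps nothing between calls, so its behavior is a function of its starting state. Playing $x_l$ from $s_l$ and then running $\mathrm{Home}_{i-1}$ therefore always leads to $s_{l+1}$. Hence every probe in line 3 starts from $s_j$. By Lemma 9, a sweep cannot finish without a reward. It ends in a reward, an abort, or a new state $s_{j+1}\in\mathcal L_{i-1}$.

*An attempt succeeds with probability at least $1/2$.* Fix a starting state for $\mathrm{Home}_i$ and the hash functions of levels below $i$. If the membership test in line 2 is ignored, the list of distinct states $s_1,s_2,\dots$ is determined. An abort at level $i$ requires that this list reach length $J$ and that no $f_{i,j}$ vanish anywhere on it.

The number of zeros of one hash function on $J$ fixed states has mean $2$ and variance at most $2$. By Chebyshev's inequality, it equals $0$ with probability at most $1/2$. The abort thus has probability at most $2^{-R}\le1/(4kS)$. By a union bound over levels and starting states, no call aborts with probability at least $3/4$.

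Each state lies in $\mathcal L_k$ with probability at most $(2R/J)^k\le b^{-k}\le1/(4S)$. So $\mathcal L_k$ is empty with probability at least $3/4$. When both events hold, $\mathrm{Home}_k$ can neither return nor abort. Its duration is bounded, as we show next, so it finds a reward.

*Time.* Let $t_i$ be the largest number of steps taken by $\mathrm{Home}_i$, and let $\Pi=4\Gamma(4\Gamma/b)^n$. After its first line, the procedure runs at most $J$ sweeps of at most $\Pi$ probes each. A probe and its return involve at most $J$ words and $J$ calls to $\mathrm{Home}_{i-1}$. Therefore
$$t_i+2\tau\le(1+J^2\Pi)(t_{i-1}+2\tau),$$
and $t_k\le2\tau(2J^2\Pi)^k$. Each agent needs at most two attempts in expectation. All agents are rewarded after at most $2Nt_k$ steps in expectation, so the regret is at most $2N^2t_k$. Since $J=O(b\log S)$, this is the stated bound.

*Space.* At most one call per level is active, and $k=O(\log S)$. Each level stores $J$ states and words, the state of one sweep, and $R$ hash functions of $O(\log S)$ bits each. This takes $O(b(\tau+\log S)\log S)$ bits per level. The index of the served agent and the actions of finished agents take $O(N)$ bits. ∎

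### D.2 Lemma for the Sweep

**Lemma 9.** *If all its probes start from the same state $s$, a sweep collects a reward. It makes at most $4\Gamma(4\Gamma/b)^n$ probes, each of length at most $2\tau$, and uses $O(nb(\tau+\log\Gamma))$ bits.*

*Proof.* Let $\ell\le2\Gamma/b$ be the number of groups. Every set in the recursion has at most $b$ words. So $\mathrm{Extend}_j$ makes at most $2b(2\ell)^j$ probes, and the sweep makes at most $2b\ell(2\ell)^n$. Words have length at most $2^n\le2\tau$, and each level of the recursion stores $O(1)$ sets. This gives the resource bounds.

Suppose no probe is rewarded. For a set $X$ of words, let $d(X)$ be the least value of $d$ at a state reached from $s$ by a word in $X$, with $d(\emptyset)=\infty$. An unrewarded pair $(s',a)$ with successor $s''$ has $d(s',a)=1+d(s'')$. Two probed words with the same cell therefore end at states with the same value of $d$. So keeping one word per cell does not change $d(X)$.

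We claim that if $X$ is nonempty and $\mathrm{Extend}_j(X,I)$ is executed for every $I$, then
$$\min_I d\bigl(\mathrm{Extend}_j(X,I)\bigr)\le d(X)-2^j.$$
For $j=0$, extend the best word of $X$ by an optimal action. For $j\ge1$, the induction hypothesis gives a group $I'$ whose output $X'=\mathrm{Extend}_{j-1}(X,I')$ has $d(X')\le d(X)-2^{j-1}$. The recursion is deterministic, so $\mathrm{Extend}_{j-1}(X',I)$ is executed for every $I$. A second use of the hypothesis proves the claim.

For $j=n$, the claim gives a state with $d\le\tau-2^n<0$, a contradiction. ∎

## Appendix E. Proof of the Tradeoff: Theorem 5

*(a), lower bound.* In Theorem 3 take
$$k=\Bigl\lfloor\frac{\log(S/\Gamma)}{\log(80B)}\Bigr\rfloor,\qquad G=\bigl\lfloor\log(\tau^{1/3}/12)\bigr\rfloor.$$
Since $80B\le\Gamma\le\sqrt S$, we have $k\ge1$ and $k=\Theta(\log S/\log B)$. Also $G=\Theta(\log\tau)$. The hypothesis of Theorem 3 holds because $k\log\Gamma\le\log^2S\le\tau^{2/3}$. The tower has at most $S$ states, so
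$$\log\mathcal R=\Omega\bigl(kG\log(\Gamma/B)\bigr)=\Omega(\theta\log S).$$

*(a), upper bound.* Since $\log S\le\tau^{1/3}$, Algorithm 2 uses $O(N+b\tau^{5/3})$ bits. Take $b=\lfloor c'B/\tau^{5/3}\rfloor$ for a small constant $c'$, so that it fits in $B$ bits. From $B\ge\tau^2$ we get $\log b=\Theta(\log B)$. From $\Gamma/B\ge\tau^{20}$ we get $\log(4\Gamma/b)=O(\log(\Gamma/B))$. Theorem 4 then gives
$$\log\mathcal R=O\!\left(\frac{\log S}{\log B}\bigl(\log\Gamma+\log\tau\log(\Gamma/B)\bigr)\right)=O\bigl((1+\theta)\log S\bigr),$$
where we used $\log\Gamma=\log B+\log(\Gamma/B)$. This direction does not use $\Gamma^2\le S$. If $B\le\Gamma^{1-\delta}$, then $\log(\Gamma/B)\ge\delta\log\Gamma$ and $\theta\ge\delta$, which gives the second statement.

*(b).* Take $G=1$ and $k=\lfloor\tau/(24\log\Gamma)\rfloor$ in Theorem 3. The tower has at most $\Gamma^{k+1}\le2^\tau$ states, and $\log\mathcal R=\Omega(\delta\tau)$.

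Conversely, let each agent play uniformly until it is rewarded and then repeat its action. This takes $2N$ bits. Every block of $\tau+1$ steps succeeds with probability at least $2^{-\tau-1}$. So $\mathcal R\le N(\tau+1)2^{\tau+1}=2^{O(\tau)}$, since $N\le\Gamma\le2^\tau$.

*(c).* The upper bound is that of (a) with $\Gamma=2S$. For the lower bound, use monotonicity and apply (a) with $\Gamma=\lfloor\sqrt S\rfloor$. This is allowed because $B\tau^{20}\le B^{11}\le S^{11/25}\le\lfloor\sqrt S\rfloor$. For both values of $\Gamma$, we have $\theta=\Theta(\log\tau\log S/\log B)$. ∎
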